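# Dual Total Correlation Governs the Sample Complexity and Training Time of Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an accurate score, a discrete diffusion model generates in few steps whenever the data have small dual total correlation (DTC). We show that small DTC also makes the model learnable, with no other assumption. For $D\ge1$, small $\epsilon$ and $D/\epsilon\le d$, the number of samples needed to learn every distribution on $[S]^d$ with DTC at most $D$ to squared Hellinger error $\epsilon$ is
$$\left(\frac{e\,dS\,\epsilon}{D}\right)^{\Theta(D/\epsilon)} .$$
The upper bound is attained by an explicit training algorithm whose running time has the same form, and is thus polynomial in $d$ and $S$ for fixed $D$ and $\epsilon$. The algorithm needs no realizability assumption, score bound, landscape condition or optimization oracle, and it tolerates misspecification. The trained model generates in $O((D/\epsilon)\log d)$ expected rounds of parallel unmasking. We also show that the corresponding guarantee in KL divergence requires exponentially many samples. The proof rests on a structure theorem: the square root of a distribution with small DTC is close to a sum of low-degree perturbations of a few product distributions, which can be found from samples.

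## 1 Introduction

Discrete diffusion models generate sequences by reversing a process that corrupts tokens independently (Campbell et al., 2022; Lou et al., 2024). They have three costs: training data, training time and sampling steps.

The third cost has a theory that assumes no model for the data. For $X\sim p$ on $[S]^d$, the dual total correlation (Han, 1978) is
$$\mathrm{DTC}(p)=H(X)-\sum_{i=1}^d H(X_i\mid X_{-i}).$$
With exact conditional marginals, masked diffusion reaches KL error $\epsilon$ in $O((1+\mathrm{DTC}/\epsilon)\log d)$ steps (Chen, Cong and Li, 2025). DTC also controls uniform diffusion (Dmitriev et al., 2026b; Chen and Wang, 2026). These results take the score as given.

Srikanth, Gaur and Aggarwal (2025) asked how many samples are needed to learn the score. They sought a bound that is not exponential in $d$ and that covers a training procedure one can run. Their analysis assumes bounded scores and a Polyak–Łojasiewicz condition. Later bounds scale with the size of the support, or assume a specific dependence structure. This leaves the following question.

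> *Does the quantity that makes sampling fast also make learning possible, and at what cost in samples and time?*

We answer it, up to a constant factor in the exponent. Our contributions are as follows.

- **An end-to-end guarantee for every distribution.** With $(edS/r)^{O(r)}$ samples and time, we train a model whose generated law has squared Hellinger error $O(\mathrm{DTC}(p)/r+e^{-r})$. The bound includes approximation, estimation, optimization and sampling, for both masked and uniform diffusion.
- **A matching lower bound.** No learner improves the exponent by more than a constant factor, even with unlimited computation and bounded scores.
- **A separation between Hellinger and KL accuracy.** Distributions with DTC at most $1$ can be learned in polynomial time to any constant Hellinger error. Constant KL error requires $e^{\Omega(d)}$ samples.

To our knowledge, no subexponential sample bound in Hellinger or total variation distance was known for this class, even without a bound on running time.

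## 2 Related Work

### 2.1 Sample Complexity of Discrete Diffusion Models

Cho and Wu (2026) obtain minimax rates that scale with $S^d$. Blunda et al. (2026) and Yoon and Chakraborty (2026) adapt to sparsity and effective support size, which are exponential already for the uniform distribution. Structured guarantees are available for Markov random fields (Kumar and Deb, 2026), under conditional mixing (Sheriff, 2026), and for empirical risk minimization near mixtures of hidden Markov trees (Wu and Cai, 2026). Those results concern different classes from ours.

Srikanth et al. (2025) remove the approximation error by interpolating with a network of width $(S-1)d$. That construction fits as many inputs as the width, whereas the score has $S^d$ inputs. Theorem 2 below shows that bounded scores alone allow no subexponential sample bound, so some further structure is necessary.

### 2.2 Structure and Efficient Learning

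Austin (2020) proved, by conditioning on a subset of coordinates, that a law with small DTC is a low-information mixture of laws close to products in normalized Hamming transport distance. We also condition on coordinates, but we need the much stronger Hellinger distance.

Finite mixtures of products (Feldman et al., 2008; Chen and Moitra, 2019) are a parametric subclass of ours. For a fixed number of components, their sample complexity is nearly linear in $d$. Theorem 2 shows that the full class is much larger.

Our algorithm builds on several earlier ideas.

- Gatmiry, Kelner and Lee (2024) learn Gaussian mixtures by carrying warm starts across noise levels and fitting polynomials around them.
- Bakshi et al. (2024) find the closest product state to a quantum state by maintaining covers of good product states on growing sets of sites and truncating to low weight. They measure copies of the state, whereas we have only classical samples.
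- Returning a short list of candidates follows list-decodable learning (Charikar et al., 2017). Our Gaussian rounding is inspired by Barak, Kelner and Steurer (2015).
- The fitted densities are positive semidefinite models (Rudi and Ciliberto, 2021). We analyze them through the optimality condition for likelihood over a convex class (Li and Barron, 1999).

**Notation.** Throughout, $d,S\ge2$ and logarithms are natural. Constants in $O(\cdot)$ and $\lesssim$ are universal. We write $p_A$ for the marginal on $A\subseteq[d]$. Functions on $[S]^A$ are vectors in $\bigotimes_{i\in A}\mathbb R^S$ with the Euclidean inner product, and $\Pi_V$ is orthogonal projection onto $V$. Square roots and absolute values of vectors are entrywise. The Hellinger distance is $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|$. We use the standard inequalities
$$\mathrm{TV}^2\le \mathsf h^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\},\qquad \langle\sqrt p,\sqrt q\rangle^2\ge e^{-\mathrm{KL}(p\|q)} .$$

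## 3 Preliminaries and Problem Formulation

### 3.1 Forward Process

Each token is corrupted independently at rate one. Uniform diffusion replaces it with a uniform symbol, and masked diffusion replaces it with a mask. We write $p_t$ for the law at time $t$ of the uniform process started from $p$.

### 3.2 Reverse Process

The reverse uniform chain changes coordinate $i$ of $x$ to $a$ at rate $s_t(x)_{i,a}/S$, where
$$s_t(x)_{i,a}=p_t(x^{i\to a})/p_t(x)$$
is the score. The reverse masked process is determined by the mask predictor $p(X_i=\cdot\mid X_A=x_A)$. One *round* evaluates this predictor at the current context and reveals several tokens independently.

### 3.3 Problem Formulation

Given i.i.d. samples from $p$, we want a score or mask predictor whose generated law $\hat p$ satisfies $\mathsf h^2(p,\hat p)\le\epsilon$.

Our scores all come from a single fitted distribution. Let $V$ be spanned by a list of explicit product vectors, and let $b(x)$ collect the values at $x$ of an orthonormal basis of $V$. The model is
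$$\nu(x)=b(x)^\top\rho\,b(x),\qquad \rho\succeq0,\quad\operatorname{tr}\rho=1. \tag{1}$$
This is a probability distribution and a linear combination of product functions. Marginalization and both forward processes act on product functions one factor at a time. Hence the scores and mask predictors of $\nu$ can be evaluated exactly, and $\nu$ can be sampled, in time polynomial in $d$, $S$ and the length of the list.

For such scores, the score entropy loss integrated over all times equals $\mathrm{KL}(p\|\nu)$. Score entropy training is therefore maximum likelihood, which is a convex problem in $\rho$. The difficulty is to choose $V$.

Running times count real arithmetic operations. Eigendecompositions and standard one-dimensional random variables are treated as exact.

## 4 Assumptions

Theorem 1 makes no assumption on $p$. The minimax statements concern the following class.

**Assumption 1 (Bounded dual total correlation).** $\mathrm{DTC}(p)\le D$.

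The following examples are verified in Appendices B and D.

- If the tokens are independent given a latent variable $Z$, then $\mathrm{DTC}(p)\le I(Z;X)$.
- An Ising model on $d$ spins with interaction matrix $J$ has DTC at most $\frac12\|J\|_F^2(2+\log d)$, for any external fields and with no high-temperature condition.
- DTC does not increase when coordinates are hidden or passed through independent channels.

## 5 Theoretical Results

For $1\le r\le d$, define
$$\Lambda_r=\Big(\frac{edS}{r}\Big)^{r},\qquad \mathcal E_r(p)=\min_q\Big\{\mathsf h^2(p,q)+\frac{\mathrm{DTC}(q)}{r}\Big\}+e^{-r},$$
where $q$ ranges over all distributions on $[S]^d$.

**Theorem 1 (Sample complexity, training time and generation).** *Let $1\le r\le d$ and $0<\gamma\le1/3$. Algorithm 1 uses $(\Lambda_r\log(1/\gamma))^{O(1)}$ samples and expected time. It returns a model $\nu$ of the form (1), whose scores and mask predictors can be evaluated within the same time bound. For every $p$, with probability at least $1-\gamma$,*
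$$\mathsf h^2(p,\hat p)\lesssim\mathcal E_r(p)$$
*for each of the following laws $\hat p$:*

1. *the model $\nu$ itself;*
2. *the output of the masked sampler (Algorithm 2), which takes $O(r\log(ed/r))$ rounds in expectation;*
3. *the output of the uniform sampler (Algorithm 3), which takes at most $2d(r+\log d)$ score evaluations in expectation.*

The parameter $r$ can be set from the available budget, without knowing the DTC.

**Theorem 2 (Lower bound).** *There are universal $c,\epsilon_0>0$ with the following property. Let $D\ge1$, $\epsilon\le\epsilon_0$ and $r=D/\epsilon\le d$. A learner that achieves $\mathrm{TV}^2(p,\hat p)\le\epsilon$ with probability at least $2/3$ for every $p$ satisfying Assumption 1 needs at least $\Lambda_r^{c}$ samples. This holds even under the promise that $\frac12\le S^dp(x)\le\frac32$ for all $x$.*

**Corollary 1 (Minimax sample complexity).** *For $D,\epsilon,r$ as in Theorem 2, the optimal sample size $n^*$ for error $\epsilon$, in either $\mathsf h^2$ or $\mathrm{TV}^2$, satisfies*
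$$\log n^*=\Theta\Big(\frac D\epsilon\,\log\frac{edS\epsilon}{D}\Big).$$
*This error can be attained in time polynomial in $n^*$.*

With early stopping, a weaker condition suffices. Let $\mathsf M(p)=\mathbb E_A\, I(X_A;X_{A^c})$ for a uniformly random subset $A\subseteq[d]$. This is at most the DTC and at most the total correlation $\sum_iH(X_i)-H(X)$. It is a close relative of the effective total correlation of Dmitriev et al. (2026a).

**Corollary 2 (Early stopping).** *Suppose $\mathsf M(p)\le M$ with $M\ge1$, and let $\delta,\epsilon\in(0,1]$. Then $p_\delta$ can be learned to squared Hellinger error $\epsilon$, with probability at least $2/3$, using $(dS)^{O(M/(\delta\epsilon))}$ samples and time.*

Early stopping cannot be removed here. The promise in Theorem 2 forces total correlation at most $1$, and the case $r=d$ needs $S^{\Omega(d)}$ samples.

**Theorem 3 (Hardness in KL divergence).** *Let $S=2$ and let $d$ be large. For every learner that uses at most $e^{d/4096}$ samples, there is a $p$ with $\mathrm{DTC}(p)\le1$ and initial scores in $[1/3,3]$ such that $\mathrm{KL}(p\|\hat p)\ge1$ with probability at least $1/2$.*

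## 6 Proof of Theorem 1

A *center* on $A$ is a tuple $u=(u_i)_{i\in A}$ of nonnegative unit vectors in $\mathbb R^S$. We identify it with $\bigotimes_i u_i$, which is the square root of a product distribution. Define
$$\Delta(u,v)=\sum_{i\in A}\|u_i-v_i\|^2,\qquad N_u=\sum_{i\in A}P_{u_i},$$
where $P_{u_i}=\mathrm{Id}-u_iu_i^\top$ acts on coordinate $i$. Note that $\sqrt\Delta$ is a metric.

Let $V_j(u)$ be the sum of the eigenspaces of $N_u$ with eigenvalue at most $j$. These are the perturbations of $u$ of degree at most $j$. Completing each $u_i$ to an orthonormal basis gives a basis of $V_j(u)$ made of product vectors.

Fix
$$\kappa=4r,\qquad R=2400\kappa,\qquad k=\lceil6R\rceil .$$
For a list $\mathcal L$ of centers, put $V(\mathcal L)=\sum_{c\in\mathcal L}V_k(c)$. We have $\Lambda_r\ge\max\{dS,e^r\}$ and
$$\dim V_k(c)\le\sum_{j\le k}\frac{(dS)^j}{j!}\le\Big(\frac{dS}{r}\Big)^ke^r=\Lambda_r^{O(1)} .\tag{2}$$

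Call a center $v$ on $A$ *heavy* if $\langle v,\sqrt{p_A}\rangle\ge e^{-\kappa}$. A list *covers* $A$ if every heavy $v$ on $A$ has $\Delta(v,c)\le R$ for some $c$ in the list.

We use four lemmas, proved in Appendix C. The first is the structure theorem.

**Lemma 1 (Approximation Error).** *Fix any distribution $q$. Let $(A,B)$ be a uniformly random partition of $[d]$ with $|A|=\lfloor d/2\rfloor$. With probability at least $1/2$, all lists $\mathcal L_A,\mathcal L_B$ that cover $A$ and $B$ satisfy*
$$\operatorname{dist}^2\big(\sqrt q,\;V(\mathcal L_A)\otimes V(\mathcal L_B)\big)\le\frac{14\,\mathrm{DTC}(q)}{r}+4e^{-r}+16\,\mathsf h^2(p,q).$$

The idea is that, given one half of the tokens, the other half is typically a low-degree perturbation of a heavy center. Since the statement is linear in $\sqrt q$, the approximations for the two halves can be combined.

**Lemma 2 (Statistical and Optimization Error).** *Let $V\ne\{0\}$ be spanned by $m$ given product vectors, and let $0<\eta\le1$. The procedure $\mathrm{Fit}(V,\eta)$ uses $\mathrm{poly}(m,d,S,1/\eta,\log(1/\gamma))$ samples and time. With probability at least $1-\gamma$, its output $\nu$ satisfies*
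$$\langle|\phi|,\sqrt p\rangle^2\le\sqrt{1+\eta}\;\langle|\phi|,\sqrt\nu\rangle\quad\text{for all }\phi\in V\text{ with }\|\phi\|\le1,\tag{3}$$
$$\mathsf h^2(p,\nu)\le8\operatorname{dist}^2(\sqrt p,V)+4\eta .\tag{4}$$

**Lemma 3 (Finding the Centers).** *For every $p$ and nonempty $A$, the procedure $\mathrm{Centers}(A)$ uses $(\Lambda_r\log(1/\gamma))^{O(1)}$ samples and expected time. It returns at most $2e^{150\kappa}$ centers, which cover $A$ with probability at least $1-\gamma$.*

The procedure is recursive. Joining covers of two halves doubles the radius and squares the size of the list. We show how to restore both, so that no loss accumulates with $d$.

**Lemma 4 (Sampling Error).** *For any distributions $q$ and $\nu$, the masked sampler run with $\nu$ has output law $\hat p$ with*
$$\mathsf h^2(q,\hat p)\le\frac{20\,\mathrm{DTC}(q)}{r}+96\,\mathsf h^2(q,\nu).$$
*The uniform sampler has $\mathsf h^2(\nu,\hat p)\le4e^{-r}$. Their costs are as stated in Theorem 1.*

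Analyses that assume a small KL training error would not suffice here, because of Theorem 3.

**Completing the proof.** Let $q$ attain the minimum in $\mathcal E_r(p)$. Algorithm 1 draws $\lceil\log_2(3/\gamma)\rceil$ partitions. Except with probability $\gamma/3$, one of them satisfies Lemma 1. Allot total failure probability $\gamma/3$ to the calls to Centers, and $\gamma/3$ to the final call to Fit.

If nothing fails, the final space $V$ satisfies
$$\operatorname{dist}^2(\sqrt p,V)\le2\,\mathsf h^2(p,q)+2\operatorname{dist}^2(\sqrt q,V)\le\frac{28\,\mathrm{DTC}(q)}r+8e^{-r}+34\,\mathsf h^2(p,q).$$
Now (4), with $\eta=e^{-r}$, gives $\mathsf h^2(p,\nu)\le272\,\mathcal E_r(p)$. Lemma 4 and the triangle inequality give the bounds for the two samplers. By (2) and Lemma 3, $V$ is spanned by $\Lambda_r^{O(1)}\log(1/\gamma)$ product vectors, which gives the stated costs. ∎

## 7 Conclusion

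Dual total correlation, already known to bound the number of sampling steps, also determines the minimax sample complexity up to polynomial factors. Training can be done in time polynomial in that sample complexity.

The result has limits. The constant in the exponent is large, so the algorithm is not practical as written. The model is (1), and we prove nothing about neural networks trained by gradient descent. Finally, a typical Markov chain has DTC proportional to $d$, and our bound is then uninformative. A single theorem covering both local dependence and bounded global dependence remains open.

# Supplementary Material

## A Training and Sampling Algorithms

Every call to Fit uses fresh samples.

**Algorithm 1 (Training).**

1. Draw $\lceil\log_2(3/\gamma)\rceil$ independent uniform partitions $(A,B)$ with $|A|=\lfloor d/2\rfloor$.
2. For each, compute $\mathcal L_A=\mathrm{Centers}(A)$ and $\mathcal L_B=\mathrm{Centers}(B)$.
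3. Let $V$ be the sum of the spaces $V(\mathcal L_A)\otimes V(\mathcal L_B)$. Return $\mathrm{Fit}(V,e^{-r})$.

**Procedure Fit$(V,\eta)$.** This is the Frank–Wolfe method for the likelihood of (1).

1. Compute an orthonormal basis $b$ from the Gram matrix of the spanning vectors. Put $\zeta=\eta/4$, $\beta=\zeta/\dim V$ and $\rho=\mathrm{Id}/\dim V$.
2. Draw $x^1,\dots,x^n$ and put $y_j=b(x^j)/\|b(x^j)\|$. Omitting terms with $b(x^j)=0$, define
$$\hat G(\rho)=\frac1n\sum_j\frac{y_jy_j^\top}{y_j^\top\rho y_j}.$$
3. Let $a$ be a top unit eigenvector of $\hat G(\rho)$, and put $\rho'=\beta\,\mathrm{Id}+(1-\zeta)aa^\top$.
4. If $\langle\hat G(\rho),\rho'-\rho\rangle\le\zeta$, return (1). Otherwise set $\rho\leftarrow\rho+\zeta\beta^2(\rho'-\rho)$ and go to step 3.

**Procedure Centers$(A)$.**

1. If $|A|=1$, return one arbitrary center.
2. Split $A$ into halves $A_1,A_2$. Let $\mathcal C=\mathrm{Centers}(A_1)\times\mathrm{Centers}(A_2)$ and $V=V(\mathcal C)$.
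3. Compute $\nu=\mathrm{Fit}(V,1)$ from samples of $p_A$.
4. Using samples from $\nu$, compute $\psi\in V$ with $\|\psi\|\le1$ and $\|\psi-\Pi_V\sqrt\nu\|\le\xi:=e^{-2\kappa}/20$.
5. For each $c\in\mathcal C$, apply the rounding of Lemma 8 to $(\psi,c)$ independently $n_0$ times. The value of $n_0$ is given in Appendix C.3.
6. Keep the outputs $w$ with $\langle\psi,2^{-N_w}\psi\rangle\ge e^{-150\kappa}$. Return a greedily chosen maximal subset with pairwise $\Delta\ge1208\kappa$.

If $\psi=0$ or nothing is kept, return one arbitrary center.

**Algorithm 2 (Masked sampler).**

1. Draw a uniform permutation $\sigma$ of $[d]$.
2. Mark each $\ell\in\{0,\dots,d-1\}$ independently with probability $\pi_\ell=(r+1)/(\ell+r+1)$. Let $\tau(j)$ be the largest marked index that is at most $j$.
3. For $j=0,\dots,d-1$, draw token $\sigma(j+1)$ from its conditional law under $\nu$ given tokens $\sigma(1),\dots,\sigma(\tau(j))$.

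Tokens with the same value of $\tau(j)$ are drawn in one round. On contexts of probability zero, use the uniform law.

**Algorithm 3 (Uniform sampler).** Put $T=r+\log d$ and $\delta=e^{-T}$. Start from the uniform law at time $T$, and run the reverse chain with the scores of $\nu$ down to time $\delta$. Simulate it exactly by thinning a Poisson process of intensity $d/(1-e^{-t})$, following Chen and Ying (2024).

## B Supplementary Lemmas

The first lemma collects known facts (Austin, 2020; Chen, Cong and Li, 2025). For $X\sim q$ and $0\le j<d$, put
$$a_j=\mathbb E\,[H(X_i\mid X_A)-H(X_i\mid X_{-i})],$$
where $i$ is uniform and $A$ is a uniform $j$-subset of $[d]\setminus\{i\}$. Put $a_d=0$.

**Lemma 5.**

1. *The sequence $a_j$ is nonincreasing and sums to $\mathrm{DTC}(q)$. Hence $a_j\le\mathrm{DTC}(q)/(j+1)$.*
2. *For every partition $(A,B)$, $I(X_A;X_B)\le\mathrm{DTC}(q)$.*
3. *Independent channels on the coordinates do not increase DTC.*
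4. *If the coordinates are independent given $Z$, then $\mathrm{DTC}(q)\le I(Z;X)$.*

*Proof.* For any ordering of the coordinates, the chain rule gives
$$\mathrm{DTC}(q)=\sum_i[H(X_i\mid X_{<i})-H(X_i\mid X_{-i})]=\sum_{i<d}I(X_i;X_{>i}\mid X_{<i}).$$
Averaging over orderings gives the sum in part 1. Monotonicity holds because conditioning reduces entropy.

The last coordinate appears only in the second argument of each mutual information. Data processing and symmetry therefore give part 3.

For part 2, write $H(X)=I(X_A;X_B)+H(X_A\mid X_B)+H(X_B\mid X_A)$. The last two terms sum to at least $\sum_iH(X_i\mid X_{-i})$.

For part 4, use $H(X)=I(Z;X)+\sum_iH(X_i\mid Z)$ and $H(X_i\mid Z)=H(X_i\mid Z,X_{-i})\le H(X_i\mid X_{-i})$. ∎

For a center $u$, write
$$M_u=2^{-N_u}=\bigotimes_i\tfrac12(\mathrm{Id}+u_iu_i^\top).$$

**Lemma 6 (Change of center).** *For centers $u,v$ and $\phi\in V_j(v)$,*
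$$\operatorname{dist}^2(\phi,V_k(u))\le2^{-k}3^je^{2\Delta(u,v)}\|\phi\|^2,\qquad M_u\succeq e^{-2\Delta(u,v)}\,vv^\top .$$

*Proof.* Put $\delta_i=\|u_i-v_i\|^2$. For $z\in\mathbb R^S$, decomposing $z$ along $v_i$ gives $\|P_{u_i}z\|\le\|P_{v_i}z\|+\sqrt{\delta_i}\,\|z\|$. Thus $P_{u_i}\preceq2P_{v_i}+2\delta_i\mathrm{Id}$, and
$$\mathrm{Id}+P_{u_i}\preceq(1+2\delta_i)(\mathrm{Id}+2P_{v_i}).$$
Taking tensor products gives $2^{N_u}\preceq e^{2\Delta(u,v)}3^{N_v}$.

The first claim follows because $\operatorname{dist}^2(\phi,V_k(u))\le2^{-k}\langle\phi,2^{N_u}\phi\rangle$. For the second, invert the operator inequality and use $3^{-N_v}\succeq vv^\top$. ∎

**Lemma 7 (Packing).** *Let $\|\psi\|\le1$ and $0<\alpha\le1$. Suppose that $L$ centers each satisfy $\langle\psi,M_u\psi\rangle\ge\alpha$, and that they have pairwise $\Delta\ge8\log(2/\alpha)$. Then $L\le2/\alpha$.*

*Proof.* For positive semidefinite $E,F$ and unit vectors $x,y$,
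$$4\langle E^{1/2}x,F^{1/2}y\rangle\le\|E^{1/2}x+F^{1/2}y\|^2\le2\|E+F\|.$$
Hence $\|E^{1/2}F^{1/2}\|\le\frac12\|E+F\|$. Apply this in each coordinate, using $\|u_iu_i^\top+w_iw_i^\top\|=1+\langle u_i,w_i\rangle$. This gives
$$\|M_u^{1/2}M_w^{1/2}\|\le\prod_i\Big(1-\frac{\|u_i-w_i\|^2}{8}\Big)\le e^{-\Delta(u,w)/8}.$$
The operator $\sum_uM_u$ has the same norm as the block matrix $(M_u^{1/2}M_w^{1/2})_{u,w}$. That norm is at most $1+L\alpha/2$. Hence $L\alpha\le1+L\alpha/2$. ∎

We now define the rounding. Given $\psi\ne0$, let $F(z)=\langle\psi,\bigotimes_iz_i\rangle$ for $z\in(\mathbb R^S)^A$. For any tuple $c$, let $g_c$ be the density of independent vectors $z_i\sim\mathcal N(c_i/\sqrt2,\mathrm{Id}/2)$. For a center $c$, draw $z$ from the law $\mu_c$ with density proportional to $F^2g_c$. Output the center
$$w_i(z)=\frac{|\nabla_iF(z)|}{\|\nabla_iF(z)\|},$$
where $\nabla_i$ is the gradient in $z_i$. This is well defined whenever $F(z)\ne0$.

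**Lemma 8 (Rounding).** *Let $\|\psi\|\le1$ and $s\ge1$, and let $v$ be a center with $\langle\psi,v\rangle\ge e^{-s}$. For every center $c$,*
$$\mu_c\{\Delta(w,v)\le24s\}\ge\tfrac14e^{-4s-2\Delta(c,v)} .$$
*If $\psi$ is a given combination of $m$ product vectors, the rounding takes expected time $\mathrm{poly}(m,d,S)$.*

The starting center affects the probability of success but not the final radius.

*Proof.* **Step 1: the case $c=v$.** Under $g_v$ we have $\mathbb E z_iz_i^\top=\frac12(\mathrm{Id}+v_iv_i^\top)\preceq\mathrm{Id}$. Therefore
$$Z_v:=\int F^2g_v=\langle\psi,M_v\psi\rangle\in[e^{-2s},1].$$
Since $v_i\ge0$, every unit vector $y$ satisfies
$$\||y|-v_i\|^2\le2(1-|\langle y,v_i\rangle|)\le2\|P_{v_i}y\|^2 .$$
Also $F=\langle z_i,\nabla_iF\rangle$, and $\nabla_iF$ does not depend on $z_i$. Integrating over $z_i$ first gives
$$\int F^2\,\|w_i-v_i\|^2g_v\le2\int\|P_{v_i}\nabla_iF\|^2g_v=4\langle\psi,P_{v_i}M_v\psi\rangle .$$
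Summing over $i$, we get $\mathbb E_{\mu_v}\Delta(w,v)\le4\langle\psi,N_vM_v\psi\rangle/Z_v$.

Let $\psi_j$ be the component of $\psi$ with $N_v$-eigenvalue $j$. Let $Y$ take the value $j$ with probability $2^{-j}\|\psi_j\|^2/Z_v$. The last bound equals $4\,\mathbb EY$. Since $\mathbb E2^Y\le1/Z_v\le e^{2s}$, Jensen's inequality gives $\mathbb EY\le3s$. By Markov's inequality, the event $E=\{F\ne0,\ \Delta(w,v)\le24s\}$ has $\mu_v(E)\ge1/2$.

**Step 2: general $c$.** Completing the square gives $g_v^2/g_c=e^{\Delta(c,v)}g_{2v-c}$. Under $g_{2v-c}$, the matrix $\mathbb Ez_iz_i^\top$ has norm
$$\tfrac12(1+\|2v_i-c_i\|^2)=1+\|v_i-c_i\|^2 .$$
Hence $\int F^2g_v^2/g_c\le e^{2\Delta(c,v)}$. By Cauchy–Schwarz,
$$\tfrac14e^{-4s}\le\Big(\int_EF^2g_v\Big)^2\le e^{2\Delta(c,v)}\int_EF^2g_c\le e^{2\Delta(c,v)}\mu_c(E).$$
The last step uses $\int F^2g_c\le1$.

**Step 3: implementation.** Draw the $z_i$ in order. Given the earlier ones, $z_i$ has density proportional to $z_i^\top Gz_i$ times its Gaussian density. Here $G=\mathbb E_{z_{>i}}[\nabla_iF\,\nabla_iF^\top]\succeq0$, with the expectation under $g_c$, is computed term by term.

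In an eigenbasis of $G$, this law is an explicit mixture of at most $S$ product laws. In each of them all coordinates but one are Gaussian. After an affine change of variable, the remaining one has density proportional to $(a+t)^2e^{-t^2/2}$. Sample it by rejection from the density proportional to $(a^2+t^2)e^{-t^2/2}$, which is a mixture of a Gaussian and a signed $\chi_3$ variable. The acceptance probability is $1/2$. ∎

## C Intermediate Lemmas

### C.1 Bounding the Approximation Error

*Proof of Lemma 1.* Let $X\sim q$ and $D=\mathrm{DTC}(q)$. Put
$$K_B=\sum_{i\in B}I(X_i;X_{B\setminus i}\mid X_A),$$
and define $K_A$ symmetrically. Lemma 5 gives $\mathbb EK_B=|B|\,a_{|A|}\le D$, and likewise $\mathbb EK_A\le D$. With probability at least $1/2$ we therefore have $K_A+K_B\le4D$. Fix such a partition.

For $y$ in the support of $q_A$, let $q^y$ be the law of $X_B$ given $X_A=y$. Let $v^y$ be the center formed by the square roots of its marginals. Define
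$$f(y)=\sum_{i\in B}I_{q^y}(X_i;X_{B\setminus i}),\qquad g(y)=\mathrm{KL}(q^y\|q_B).$$
For $y\sim q_A$ we have $\mathbb Ef=K_B$ and $\mathbb Eg=I(X_A;X_B)\le D$.

**Step 1: $\sqrt{q^y}$ has low degree around $v^y$.** Using $1-\langle\sqrt\mu,\sqrt{\mu'}\rangle^2\le\mathrm{KL}(\mu\|\mu')$,
$$\langle\sqrt{q^y},N_{v^y}\sqrt{q^y}\rangle=\sum_{i\in B}\mathbb E_{q^y}\Big[1-\big\langle\sqrt{q^y(\cdot\mid X_{B\setminus i})},\,v^y_i\big\rangle^2\Big]\le f(y).$$
Consequently
$$\operatorname{dist}^2(\sqrt{q^y},V_r(v^y))\le f(y)/r.\tag{5}$$

**Step 2: $v^y$ is usually heavy.** Let $G=\{x:p_B(x)\ge q_B(x)/4\}$. Outside $G$ we have $(\sqrt{q_B}-\sqrt{p_B})^2\ge q_B/4$. By data processing, $q_B(G^c)\le4\,\mathsf h^2(p,q)$.

Call $y$ *good* if $f(y)+g(y)\le r$ and $q^y(G)\ge1/2$. Markov's inequality gives
$$\Pr(y\text{ is not good})\le\frac{K_B+D}{r}+8\,\mathsf h^2(p,q).\tag{6}$$

Fix a good $y$ and put $\tilde q=q^y(\cdot\mid G)$. For every distribution $\mu$, splitting the sum over $G$ and $G^c$ gives
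$$\mathrm{KL}(q^y\|\mu)\ge q^y(G)\,\mathrm{KL}(\tilde q\|\mu)-\log2 .$$
Thus $\mathrm{KL}(\tilde q\|\mu)\le2\,\mathrm{KL}(q^y\|\mu)+2\log2$. We apply this to $\mu=q_B$ and to the product law $\mu=(v^y)^2$. For the latter, ordering $B$ arbitrarily,
$$\mathrm{KL}(q^y\|(v^y)^2)=\sum_{i\in B}I_{q^y}(X_i;X_{<i})\le f(y).$$
Jensen's inequality now gives
$$\langle v^y,\sqrt{p_B}\rangle\ge\frac12\,\mathbb E_{\tilde q}\sqrt{\frac{(v^y)^2}{\tilde q}\cdot\frac{q_B}{\tilde q}}\ge\frac18e^{-f(y)-g(y)}\ge e^{-4r}.$$
So $v^y$ is heavy.

**Step 3: one space serves all good $y$.** For good $y$, some $c\in\mathcal L_B$ has $\Delta(c,v^y)\le R$. Our choice of $k$ gives $2^{-k}3^re^{2R}\le e^{-r}$. By (5) and Lemma 6,
$$\operatorname{dist}^2(\sqrt{q^y},V(\mathcal L_B))\le2f(y)/r+2e^{-r}.$$
For other $y$, this squared distance is at most $1$.

Let $\Pi_A,\Pi_B$ be the projections onto $V(\mathcal L_A),V(\mathcal L_B)$. Since $\sqrt{q(y,x)}=\sqrt{q_A(y)}\sqrt{q^y(x)}$, averaging over $y$ and using (6) gives
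$$\|\sqrt q-(\mathrm{Id}\otimes\Pi_B)\sqrt q\|^2\le\frac{3K_B+D}{r}+2e^{-r}+8\,\mathsf h^2(p,q).$$
The same bound holds with $A$ and $B$ exchanged. The two projections commute, so
$$\mathrm{Id}-\Pi_A\otimes\Pi_B\preceq(\mathrm{Id}-\Pi_A\otimes\mathrm{Id})+(\mathrm{Id}-\mathrm{Id}\otimes\Pi_B).$$
Adding the two bounds and using $K_A+K_B\le4D$ proves the lemma. ∎

### C.2 Bounding the Statistical and Optimization Error

*Proof of Lemma 2.* The iterates lie in $\mathcal K=\{\rho\succeq\beta\,\mathrm{Id}:\operatorname{tr}\rho=1\}$. Thus $\nu(x)\ge\beta\|b(x)\|^2$. Every $\phi\in V$ vanishes where $b(x)=0$, and we omit such points from all sums.

**Optimization.** On $\mathcal K$, the function $\frac1n\sum_j\log(y_j^\top\rho y_j)$ takes values in $[\log\beta,0]$ and has gradient $\hat G(\rho)$. Its second derivative in the direction $\rho'-\rho$ is at least $-\beta^{-2}$. Each update therefore increases it by at least $\zeta^2\beta^2/2$. The procedure stops after at most $2\log(1/\beta)/(\zeta\beta)^2$ updates.

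At termination, since $\langle\hat G(\rho),\rho\rangle\le1$,
$$(1-\zeta)\|\hat G(\rho)\|\le\langle\hat G(\rho),\rho'\rangle\le1+\zeta .$$

**Estimation.** For fixed $\rho$, let $G(\rho)=\mathbb E\hat G(\rho)$. Each entry of $yy^\top/(y^\top\rho y)$ is bounded by $1/\beta$ and is $\beta^{-2}$-Lipschitz in $\rho\in\mathcal K$. The set $\mathcal K$ lies in a unit ball of dimension at most $m^2$. Hoeffding's inequality and a union bound over a net give
$$\sup_{\rho\in\mathcal K}\|\hat G(\rho)-G(\rho)\|\le\zeta$$
with probability at least $1-\gamma$, for $n=\mathrm{poly}(m,1/\eta,\log(1/\gamma))$.

The output then has $\|G(\rho)\|\le\frac{1+\zeta}{1-\zeta}+\zeta\le1+\eta$. Equivalently,
$$\mathbb E_p[\phi^2/\nu]\le(1+\eta)\|\phi\|^2\qquad\text{for all }\phi\in V .$$
By Cauchy–Schwarz, $\langle|\phi|,\sqrt p\rangle^2\le\mathbb E_p[|\phi|/\sqrt\nu]\;\langle|\phi|,\sqrt\nu\rangle$. The first factor is at most $\sqrt{1+\eta}$ when $\|\phi\|\le1$. This proves (3).

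**Hellinger error.** Let $\alpha=\operatorname{dist}^2(\sqrt p,V)$. We may assume $\alpha<1$. Let $\phi$ be the normalized projection of $\sqrt p$ onto $V$. Then $\langle|\phi|,\sqrt p\rangle\ge\sqrt{1-\alpha}$, and (3) gives $\langle|\phi|,\sqrt\nu\rangle\ge1-\alpha-\eta$. Thus
$$\||\phi|-\sqrt p\|^2\le2\alpha,\qquad\||\phi|-\sqrt\nu\|^2\le2\alpha+2\eta .$$
The triangle inequality gives (4). ∎

### C.3 Finding the Centers

*Proof of Lemma 3.* Apply Lemma 7 with $\alpha=e^{-150\kappa}$. It shows that step 6 always returns at most $2e^{150\kappa}$ centers. Hence $|\mathcal C|\le4e^{300\kappa}$ in every call. By (2), $V$ is spanned by $\Lambda_r^{O(1)}$ product vectors.

There are fewer than $d$ calls with $|A|>1$. In each, we allow steps 3, 4 and 5 failure probability $\gamma'=\gamma/(3d)$ apiece.

For step 4, the coordinates of $\Pi_V\sqrt\nu$ in the basis $b$ are $\mathbb E_{x\sim\nu}[b(x)/\sqrt{\nu(x)}]$. The vector being averaged has norm at most $\beta^{-1/2}$. An empirical mean of $\mathrm{poly}(\dim V,1/\xi,\log(1/\gamma'))$ draws, projected onto the unit ball, therefore suffices. In step 5 we take
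$$n_0=\big\lceil4e^{12\kappa+4R}\log(2e^{2\kappa}/\gamma')\big\rceil .$$
The test in step 6 is computed term by term. This proves the cost bound.

We prove covering by induction. If $|A|=1$, all centers are within $\Delta\le2$ of each other. Now suppose that the two recursive lists cover $A_1$ and $A_2$.

**Step 1: every heavy center has a warm start.** Let $v$ be heavy on $A$. By Cauchy–Schwarz, marginalization does not decrease $\langle\sqrt\mu,\sqrt{\mu'}\rangle$. Both restrictions of $v$ are therefore heavy, and some $c\in\mathcal C$ has $\Delta(c,v)\le2R$.

**Step 2: every heavy center correlates with $\psi$.** Put $\phi=\Pi_Vv$. Lemma 6 gives $\|\phi-v\|^2\le2^{-k}e^{4R}\le\xi^2$. Since $v\ge0$, we also have $\||\phi|-v\|\le\xi$. By (3) with $\eta=1$,
$$\langle|\phi|,\sqrt\nu\rangle\ge(e^{-\kappa}-\xi)^2/\sqrt2\ge0.63\,e^{-2\kappa}.$$
Using $\langle v,\Pi_V\sqrt\nu\rangle=\langle\phi,\sqrt\nu\rangle$ and $\|\phi-|\phi|\|\le2\xi$, we obtain
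$$\langle v,\psi\rangle\ge0.63\,e^{-2\kappa}-3\xi\ge e^{-3\kappa}.$$

**Step 3: rounding reaches a net of the heavy centers.** Let $\mathcal N$ be a maximal set of heavy centers with pairwise $\Delta\ge24\kappa$. Each heavy $v$ has $\langle\sqrt{p_A},M_v\sqrt{p_A}\rangle\ge e^{-2\kappa}$. Lemma 7 then gives $|\mathcal N|\le2e^{2\kappa}$.

Apply Lemma 8 with $s=3\kappa$ to each $v\in\mathcal N$ and its warm start. One trial produces $w$ with $\Delta(w,v)\le72\kappa$ with probability at least $\frac14e^{-12\kappa-4R}$. By the choice of $n_0$, every $v\in\mathcal N$ receives such a $w$, except with probability $\gamma'$.

**Step 4: pruning preserves the cover.** By Lemma 6, each such $w$ has
$$\langle\psi,M_w\psi\rangle\ge e^{-144\kappa}e^{-6\kappa}=e^{-150\kappa}.$$
It is therefore kept, and it lies within $1208\kappa$ of a returned center. By the triangle inequality for $\sqrt\Delta$, every heavy center is within
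$$(\sqrt{24}+\sqrt{72}+\sqrt{1208})^2\kappa<2400\kappa=R$$
of the returned list. ∎

### C.4 Bounding the Sampling Error

*Proof of Lemma 4.* We first treat the masked sampler. Write $D=\mathrm{DTC}(q)$.

**Step 1: the schedule.** The expected number of rounds is
$$\sum_\ell\pi_\ell\le1+(r+1)\log\Big(1+\frac d{r+1}\Big).$$
Put $t_\ell=\sum_{j=\ell}^{d-1}\prod_{i=\ell+1}^j(1-\pi_i)$. Then $t_{d-1}=1$ and $t_\ell=1+\frac{\ell+1}{\ell+r+2}\,t_{\ell+1}$. Backward induction gives $t_\ell\le(\ell+r+1)/r$. Hence
$$\mathbb E\,\#\{j:\tau(j)=\ell\}=\pi_\ell t_\ell\le2,\tag{7}$$
$$\mathbb E\sum_{j<d}(a_{\tau(j)}-a_j)=\sum_{\ell<d}(a_\ell-a_{\ell+1})(t_\ell-1)\le\sum_{\ell<d}(a_\ell-a_{\ell+1})\frac{\ell+1}r=\frac Dr.\tag{8}$$

**Step 2: the conditional errors.** Draw $X\sim q$ independently of the schedule, and relabel the coordinates by $\sigma$. For $\ell\le j$, let $q_{j|\ell}$ and $\nu_{j|\ell}$ be the conditional laws of token $j+1$ given the context $X_{\le\ell}$. Put $\omega_j=\mathsf h^2(q_{j|j},\nu_{j|\tau(j)})$.

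Let $\theta$ be the first $j<d$ with $\nu(X_{\le j})<q(X_{\le j})/4$, and let $\theta=d$ if there is none. For fixed $\sigma$, the event $E=\{\theta<d\}$ is a disjoint union of such prefixes. Thus $\nu(E)\le q(E)/4$, and data processing gives
$$q(E)\le4\,\mathsf h^2(q,\nu).\tag{9}$$

Define
$$e_\ell=\mathbb E\Big[\sqrt{\nu(X_{\le\ell})/q(X_{\le\ell})}\;\mathsf h^2(q_{j|\ell},\nu_{j|\ell})\Big].$$
Because $\sigma$ is uniform, this does not depend on $j\ge\ell$. Taking $j=\ell$ shows that $e_\ell$ is twice the expected decrease of $\langle\sqrt{q_{[\ell]}},\sqrt{\nu_{[\ell]}}\rangle$ from $\ell$ to $\ell+1$. Therefore $\sum_\ell e_\ell=\mathsf h^2(q,\nu)$.

By the triangle inequality,
$$\omega_j\le2\,\mathrm{KL}(q_{j|j}\|q_{j|\tau(j)})+2\,\mathsf h^2(q_{j|\tau(j)},\nu_{j|\tau(j)}).$$
Given the marks, the KL divergence has mean $a_{\tau(j)}-a_j$. For $j<\theta$, the square-root weight at $\ell=\tau(j)$ is at least $1/2$. Using (7) and (8),
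$$\mathbb E\sum_{j<\theta}\omega_j\le\frac{2D}r+8\,\mathsf h^2(q,\nu).\tag{10}$$

**Step 3: from conditional to joint error.** We use a stopped form of Hellinger subadditivity (compare Jayram, 2009). Fix $\sigma$ and the marks. Let $\hat P$ be the resulting output law, and put $W=\mathbb E_q\sum_{j<\theta}\omega_j$.

The process $L_j=\sqrt{\hat P(X_{\le j})/q(X_{\le j})}$ satisfies
$$\mathbb E[L_{j+1}\mid X_{\le j}]=L_j(1-\omega_j/2),$$
and $L_j^2$ is a supermartingale. Let $\theta'$ be the minimum of $\theta$ and the first time that $L_j>2$. Then $1-\mathbb EL_{\theta'}\le W$ and $\mathbb EL_{\theta'}^2\le1$. Hence $\mathbb E(L_{\theta'}-1)^2\le2W$.

On $\{\theta'<d\}$ there are two cases. If $L_{\theta'}>2$, then $L_{\theta'}\le2(L_{\theta'}-1)^2$. Otherwise $L_{\theta'}\le2$ and $E$ occurs. Therefore
$$\mathsf h^2(q,\hat P)=2(1-\mathbb EL_d)\le2\big(1-\mathbb EL_{\theta'}+\mathbb E[L_{\theta'}\mathbf 1_{\theta'<d}]\big)\le10W+4q(E).$$
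Average over the schedule. Convexity of $\mathsf h^2$, together with (9) and (10), gives the claimed bound.

**Step 4: the uniform sampler.** We have $\nu_t(x_i\mid x_{-i})\ge(1-e^{-t})/S$. The total reverse rate is thus at most $d/(1-e^{-t})$, so the thinning is valid. The expected number of score evaluations is
$$\int_\delta^T\frac{d}{1-e^{-t}}\,\mathrm dt=d\log\frac{e^T-1}{e^\delta-1}\le2dT .$$
Coupling coordinates shows that $\nu_T$ is within total variation $de^{-T}$ of uniform, and that $\nu_\delta$ is within $d\delta$ of $\nu$. The reverse chain maps $\nu_T$ to $\nu_\delta$. Hence $\mathrm{TV}(\nu,\hat p)\le2e^{-r}$, and $\mathsf h^2(\nu,\hat p)\le4e^{-r}$. ∎

## D Proofs of the Corollaries and the Ising Example

*Proof of Corollary 1.* The lower bound is Theorem 2, since $\mathrm{TV}^2\le\mathsf h^2$.

For the upper bound, put $r'=Cr$ with $C$ a large constant. If $r'\le d$, apply Theorem 1 with $r'$. Then $\mathcal E_{r'}(p)\le2\epsilon/C$ and $\Lambda_{r'}\le\Lambda_r^C$. If $r'>d$, use the empirical distribution of $O(S^d/\epsilon)$ samples. This number is $\Lambda_r^{O(1)}$, because $\Lambda_r\ge(eS)^r$ and $1/\epsilon\le r$. ∎

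*Proof of Corollary 2.* Let $\Phi(t)=\mathbb E_AH(X_A)$, where $A$ contains each coordinate independently with probability $t$. Submodularity of entropy gives $\Phi''\le0$. Integration by parts gives
$$\mathsf M(p)=2\Phi(\tfrac12)-\Phi(1)=\int_0^1\min\{t,1-t\}\,|\Phi''(t)|\,\mathrm dt .$$
Let $Y$ keep each token with probability $\lambda=e^{-\delta}$ and mask it otherwise. We have $\Phi'(\lambda)=\sum_iH(X_i\mid Y_{-i})$, and the entropy of the mask pattern cancels in the DTC. Thus
$$\mathrm{DTC}(Y)=\Phi(\lambda)-\lambda\Phi'(\lambda)=\int_0^\lambda t\,|\Phi''(t)|\,\mathrm dt\le\frac{\mathsf M(p)}{1-\lambda}\le\frac{2M}\delta .$$
Filling the masks with uniform symbols produces $p_\delta$. By Lemma 5, $\mathrm{DTC}(p_\delta)\le2M/\delta$. The learner adds this noise to its samples and proceeds as in the upper bound of Corollary 1. ∎

*The Ising example.* Let $p(x)\propto\exp(\frac12x^\top Jx+b^\top x)$ on $\{\pm1\}^d$, where $J$ is symmetric with zero diagonal. Two spin laws with fields $f,f'$ have KL divergence at most $(f-f')^2/2$. Hence $a_j$ is at most half the mean squared error of any estimate of $(JX)_i$ from $X_A$.

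For $j\ge1$, use the estimate $\frac{d-1}j\sum_{l\in A}J_{il}X_l$. Over the choice of $A$, it is unbiased and has variance at most $\frac{d-1}j\sum_lJ_{il}^2$. Averaging over $i$ gives $a_j\le\|J\|_F^2/(2j)$. The estimate $0$ gives $a_0\le\|J\|_F^2/2$. Summing over $j$ proves the bound in Section 4.

## E Hardness of Learning

Both proofs use the following consequence of data processing. For laws $P,Q$ and any event $E$,
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2.\tag{11}$$

### E.1 Proof of Theorem 2

In this proof, norms and inner products are those of $L^2(U)$, where $U$ is uniform on $[S]^d$. For $Z\sim\mathcal N(0,1)$, define the constants
$$c_0=\tfrac12\mathbb E[Z\tanh Z],\qquad K=\frac2{c_0^2},\qquad C_1=\frac{32K}{c_0^2},\qquad c_1=\frac1{2KC_1^2}.$$
Put $\lambda=C_1\sqrt\epsilon$ and $\ell=\lfloor c_1r\rfloor$. Since $r\ge1/\epsilon_0$, a small enough $\epsilon_0$ ensures $\lambda\le1/4$ and $\ell\ge1$.

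**The hard family.** Choose an orthonormal basis of functions on $[S]$ that contains the constant $1$. Let $\chi_1,\dots,\chi_m$ be its tensor products with exactly $\ell$ nonconstant factors. Then
$$m=\binom d\ell(S-1)^\ell\ge\Big(\frac{dS}{2\ell}\Big)^\ell\ge\Lambda_r^{c_1/2}.$$
Also $\sum_j\chi_j(x)^2=m$ for every $x$. For $\vartheta\sim\mathcal N(0,\mathrm{Id}_m)$, set
$$g=m^{-1/2}\sum_j\vartheta_j\chi_j,\qquad f=\tanh g-\mathbb E_U\tanh g,\qquad p_\vartheta=(1+\lambda f)\,U .$$
Since $|f|\le2$, the promise $\frac12\le S^dp_\vartheta\le\frac32$ holds. Moreover $\mathrm{KL}(p_\vartheta\|U)\le\lambda^2\|f\|^2\le\lambda^2$.

Each $g(x)$ is standard normal, and $\mathbb E_Ug=0$. Thus $Y=\langle f,g\rangle=\mathbb E_U[g\tanh g]$ is nonnegative, with $\mathbb EY=2c_0$ and $\mathbb EY^2\le\mathbb E\|g\|^2=1$. The Paley–Zygmund and Markov inequalities show that
$$\mathcal G=\{Y\ge c_0,\ \|g\|^2\le K\}$$
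has probability at least $c_0^2/2$.

Write $\operatorname{Var}_i$ for the variance over a uniform $x_i$. On $\mathcal G$,
$$\mathrm{DTC}(p_\vartheta)\le\sum_i\big(\log S-H(X_i\mid X_{-i})\big)\le2\lambda^2\sum_i\mathbb E_U\operatorname{Var}_i(g)=2\lambda^2\ell\|g\|^2\le D .$$
The second inequality uses $\mathrm{KL}\le\chi^2$, the bound $1+\lambda f\ge1/2$, and the fact that $\tanh$ is $1$-Lipschitz.

**A successful learner correlates with $g$.** Let $\hat f$ be $(S^d\hat p-1)/\lambda$ clipped to $[-2,2]$. If $\mathrm{TV}^2(p_\vartheta,\hat p)\le\epsilon$, then
$$\|\hat f-f\|^2\le4\,\mathbb E_U|\hat f-f|\le\frac{8\sqrt\epsilon}\lambda=\frac{c_0^2}{4K}.$$
On $\mathcal G$, this implies the event $E=\{\langle\hat f,g\rangle\ge c_0/2\}$. Let $P$ be the joint law of $\vartheta$, the $n$ samples and the learner's coins. We have shown that $P(E)\ge c_0^2/3$.

**Correlation requires many samples.** Let $Q$ be the same law, except that the samples are drawn from $U$ independently of $\vartheta$. Then $\mathrm{KL}(P\|Q)\le n\lambda^2$. Under $Q$, given $\hat f$, the variable $\langle\hat f,g\rangle$ is a centered Gaussian with variance at most $4/m$. Hence $Q(E)\le e^{-c_0^2m/32}$, and (11) gives
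$$n\lambda^2\ge c_0^4m/96-\log2 .$$
For small enough $\epsilon_0$, the number $m\ge e^{c_1/(2\epsilon_0)}$ is large enough that this implies $n\ge\sqrt m\ge\Lambda_r^{c_1/4}$. ∎

### E.2 Proof of Theorem 3

Put $\eta=512/d$ and $m=2\lceil e^{d/4096}\rceil$. Draw $z^1,\dots,z^m$ independently and uniformly from $\{0,1\}^d$. A sample from $p$ is uniform with probability $1-\eta$. Otherwise it is a uniformly chosen $z^j$ with each bit flipped independently with probability $1/4$.

Every component has neighboring probability ratios in $[1/3,3]$, so $p$ does too. By Lemma 5, $\mathrm{DTC}(p)\le\log2+\eta\log m\le1$ for large $d$.

Condition on the samples, their component labels and the learner's coins. At least $m/2$ of the strings $z^j$ were never used, and these remain independent and uniform. Let $E$ be the union of the Hamming balls of radius $3d/8$ around them. Hoeffding's inequality gives
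$$p(E)\ge\frac\eta2\big(1-e^{-d/32}\big)\ge\frac{128}d,\qquad\mathbb E\,\hat p(E)\le me^{-d/32}.$$
By Markov's inequality, $\hat p(E)\le e^{-d/64}$ with probability $1-o(1)$. In that case (11) gives $\mathrm{KL}(p\|\hat p)\ge2-\log2>1$. By averaging, some fixed choice of $z^1,\dots,z^m$ has this property with probability at least $1/2$. ∎
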